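# FOCO: Forecast and Correct for Optimal Communication Overlap with Any Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping communication with computation forces workers to evaluate gradients before they know the current parameters. We determine the exact worst-case variance this adds when the optimizer must still receive unbiased gradients. Our scheme, **FO**recast and **CO**rrect (FOCO), lets any optimizer step at full speed while gradients take arbitrarily many steps to arrive. Its output is the synchronous mini-batch gradient at the current parameters plus a conditionally centered perturbation. The total variance of this perturbation is at most $\delta^2H$ times the sum of the squared step lengths. Here $\delta$ is the mean-square Lipschitz constant of the gradient noise, and $H$ is the best constant in a Hardy inequality built from the latencies. For every latency profile, we prove that no unbiased scheme achieves a smaller constant. The price stays bounded as a network grows if and only if the throughput within latency $r$ grows at least like $r^2$.

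## 1 Introduction

In data-parallel training, each optimizer step waits for a round trip through the cluster. Delayed updates [2] and weight prediction [3] remove this wait, but they feed the optimizer gradients taken at the wrong point. Nabli et al. [1] observed that a single step of delay already changes the behavior of AdamW. Their method, ACCO, evaluates half of each batch at speculative parameters, and its training curves closely follow the synchronous ones.

Their work raises a general question: can latency be hidden from an optimizer, whatever the optimizer is? ACCO's analysis covers gradient descent and SGD. Its gradients are biased at the current parameters, and it hides at most one step of latency. It is also unclear what the best possible overlap would be, since convergence rates stated up to constants cannot distinguish one-step overlap from waiting.

In this work, we answer the question with the exact constant. **(1)** We introduce FOCO, which supplies any optimizer with unbiased gradients at its current parameters, under any profile of latencies. If the longest latency is $\tau$, then $T$ steps take $T+\tau$ ticks instead of $T(\tau+1)$. **(2)** We construct a weight predictor, with no tunable parameter, for which the excess variance over synchronous training is governed by one eigenvalue $H$. **(3)** We prove that $H$ is optimal among all unbiased schemes, including those that use local steps, peer-to-peer messages, sample reuse or speculative optimizer calls. **(4)** We show that $H$ stays bounded exactly on networks of at least quadratic growth. This growth is also necessary for biased schemes that only control the accumulated error. **(5)** We deduce guarantees for SGD and a trajectory comparison for AdamW in which latency enters only through $H$.

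**Table 1: Ways of handling latency.**

| Method | Latency hidden | Unbiased at current parameters | Guarantee covers |
|---|---|---|---|
| Synchronous, or discarding stale gradients [8] | none | yes | any optimizer |
| Delayed updates [2, 6] | $\tau$, with step size $O(1/\tau)$ | no | SGD |
| Delayed variance reduction [7] | $\tau$, with step size $O(1/\tau)$ | no | its own update rule |
| ACCO [1] | one step, for half the batch | no | GD, SGD |
| FOCO | any profile | yes | any optimizer |

## 2 Related work

**Overlap and delays.** Delayed Parameter Update (DPU) [2] uses stale gradients, and Weight Prediction (WP) [3] evaluates them at extrapolated parameters. LACCO [4] extends the two-stage mechanism of ACCO to local updates. Zmushko et al. [5] study one-step delay in language model pre-training. The bounds for delayed SGD [6] and delayed variance reduction [7] both contain a term linear in the delay. Attia et al. [8] give a black-box conversion for general optimizers, which holds the query point fixed until a fresh batch has returned. When only bounded variance is assumed, waiting of this kind is nearly time-optimal on networks [9]. We additionally assume that the noise is Lipschitz in mean square.

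**Control variates.** Correcting a large batch at one point by a small batch of gradient differences is the idea behind SVRG [10]. Related estimators have been used to save communication [11]. Closest to our setting, Ciosek et al. [12] debias a large batch of predicted gradients, possibly computed from delayed weights, with a small control batch. Our correction is a weighted multilevel estimator [13]. Its variance bound has the form of the multifidelity formula of Peherstorfer et al. [14], which we attain with two evaluations per sample by averaging the forecasts. The main new ingredients are the optimal forecast, the constant $H$ and the matching lower bound.

**Proof techniques.** Our forecast uses the classical Carathéodory–Fejér idea of building an optimal filter from an extremal eigenvector [15]. Our computational model is an oracle graph in the sense of [16]. The lower bound combines random rotations, as used in [17], with the idea behind tracing attacks [18]: a high-dimensional estimate reveals which samples produced it.

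## 3 Method

### 3.1 Background and Notations

All workers draw samples $\xi$ from the same distribution, and $\mathbb E\nabla F(\theta,\xi)=\nabla f(\theta)$ for $\theta\in\mathbb R^d$. Write $\zeta(\theta,\xi)=\nabla F(\theta,\xi)-\nabla f(\theta)$ and $\sigma^2(\theta)=\mathbb E\|\zeta(\theta,\xi)\|^2<\infty$. Our only standing assumption is that, for some $\delta>0$,

$$\mathbb E\|\zeta(\theta,\xi)-\zeta(\theta',\xi)\|^2\le\delta^2\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta'.\tag{A}$$

This holds, for example, when every $F(\cdot,\xi)$ is $\delta$-smooth.

**Optimizers.** At tick $t\ge0$, an optimizer receives a vector $\hat g_t$, may draw fresh random bits, and outputs $\theta_{t+1}$ as any measurable function of its history. We set $\theta_t=\theta_0$ for $t\le0$ and $\Delta_t=\theta_t-\theta_{t-1}$.

**Clusters.** A cluster is described by integers $n_0,\dots,n_\tau\ge0$, with $\tau,n_0,n_\tau\ge1$. At every tick $s\ge-\tau$ it opens $n_k$ *slots* of latency $k$. Such a slot knows the iterates up to $\theta_s$ and processes one sample. Its answer is *due* at tick $s+k$, in time to be used in $\hat g_{s+k}$. Latency may come from distance or from slow hardware. Define

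$$V_r=\sum_{k\le r}n_k,\qquad N=V_\tau,\qquad\rho_r=\frac1{V_r}-\frac1N,$$

so that $V_r=N$ and $\rho_r=0$ for $r\ge\tau$.

**Schemes.** A scheme decides how the slots are used. Each slot takes a fresh or previously used sample and evaluates $F$ and $\nabla F$ on it at up to $q$ adaptively chosen points. A slot opened at $s$ and due at $t$ may use $\theta_{\le s}$, a shared random seed, and the answers of slots opened by $s$ and due by $t$, without circular dependencies. The output $\hat g_t$ may use $\theta_{\le t}$, the seed and all answers due by $t$.

A scheme may know $\delta$, the horizon and the optimizer's update rule, but not the optimizer's future random bits. DPU, WP and ACCO are schemes, and ACCO corresponds to $\tau=1$ and $n_0=n_1=N/2$. By the triangle inequality, messages between workers in a network also respect these constraints.

**The price of latency.** Distributed Data Parallelism (DDP) waits for the gradient of a batch $B_t$ of $N$ fresh samples:

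$$g_t=\nabla F(\theta_t,B_t),\qquad\text{where }\nabla F(\theta,B)=\frac1{|B|}\sum_{\xi\in B}\nabla F(\theta,\xi).\tag{DDP}$$

Let $\varepsilon_t=\hat g_t-\nabla f(\theta_t)$. A scheme is *unbiased* if $\mathbb E[\varepsilon_t\mid\theta_{\le t},\hat g_{<t}]=0$. It has *price* $C\ge0$ at horizon $T$ if

$$\sum_{t=0}^T\mathbb E\|\varepsilon_t\|^2\le\sum_{t=0}^T\frac{\mathbb E\,\sigma^2(\theta_t)}N+C\,\delta^2\sum_{t=1}^T\mathbb E\|\Delta_t\|^2.\tag{P}$$

The first term on the right is the noise that DDP already has, so a perfect imitation of DDP would have price $0$.

### 3.2 FOCO: an optimal approach to overlap

**Correction.** Let $p_t^k$ be a forecast of $\theta_t$ that is available at tick $t-k$. For $1\le k\le\tau$, set

$$\mu_k=\rho_{k-1}-\rho_k,\qquad x_t^k=\frac1{\rho_{k-1}}\sum_{j=k}^{\tau}\mu_j\,p_t^j,\qquad a_k=1-\frac{V_{k-1}}N.$$

Thus $x_t^k$ is a weighted average of the forecasts known at tick $t-k$. Also set $x_t^0=\theta_t$, $a_0=1$ and $a_{\tau+1}=0$.

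Split $B_t$ into parts $B_t^k$ of size $n_k$, and give $B_t^k$ to the slots of latency $k$ opened at tick $t-k$. The optimizer receives

$$\hat g_t=\sum_{k:\,n_k>0}\Big(a_k\nabla F(x_t^k,B_t^k)-a_{k+1}\nabla F(x_t^{k+1},B_t^k)\Big),\tag{FOCO}$$

where the second term is absent for $k=\tau$. Each sample is evaluated at most twice. For $\tau=1$ the formula reads

$$\hat g_t=\nabla F(p_t^1,B_t)+\nabla F(\theta_t,B_t^0)-\nabla F(p_t^1,B_t^0).$$

**Forecast.** The *Hardy constant* of the cluster is

$$H=\max_{u\in\mathbb R^\tau\setminus\{0\}}\ \frac{\sum_{r<\tau}\rho_r\,(u_0+\dots+u_r)^2}{\sum_{r<\tau}u_r^2}.\tag{1}$$

It is the top eigenvalue of the matrix with entries $\sum_{r\ge\max(i,j)}\rho_r$, for $0\le i,j<\tau$. These entries are positive, so there is a positive maximizer $u$, which we normalize by $u_0=1$. Put $u_r=0$ for $r\ge\tau$ and $z_r=u_0+\dots+u_r$. With $w_t=0$ for $t\le0$, define

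$$w_t=\Delta_t-\sum_{r\ge1}u_r\,w_{t-r},\qquad p_t^k=\theta_0+\sum_{r\ge k}z_r\,w_{t-r}.\tag{2}$$

The coefficients depend only on the cluster. App. B gives a pipelined implementation.

**Theoretical analysis of FOCO.** All proofs are in App. A. Let $\mathcal F_t$ be generated by the ordered batches $B_0,\dots,B_{t-1}$ and the optimizer's random bits before tick $t$. Let $\{B_t\}$ denote the batch with its order forgotten. Our first result converts forecast errors into variance.

**Proposition 3.1 (Any forecast).** *For every optimizer and all $\mathcal F_t$-measurable forecasts,*

$$\mathbb E[\hat g_t\mid\mathcal F_t,\{B_t\}]=g_t,\qquad\mathbb E\big[\|\hat g_t-g_t\|^2\mid\mathcal F_t\big]\le\delta^2\sum_{k=1}^\tau\mu_k\|\theta_t-p_t^k\|^2.$$

A poor forecast therefore never causes bias. For example, using ACCO's speculative point $\tilde\theta_t$ as $p_t^1$ gives an unbiased variant of ACCO, with excess variance at most $\delta^2\|\theta_t-\tilde\theta_t\|^2/N$.

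**Theorem 3.2 (Upper bound).** *With the forecast (2), for every problem satisfying (A), every optimizer and every $T$,*

$$\sum_{t=0}^T\mathbb E\|\hat g_t-g_t\|^2\le\delta^2H\sum_{t=1}^T\mathbb E\|\Delta_t\|^2.$$

*Moreover, FOCO is unbiased and has price $H$.*

**Theorem 3.3 (Exact optimality).** *Fix any cluster, any $q\ge1$ and any $0\le C<H$. There are a horizon $T$, a dimension $d$ and an optimizer for which no scheme is both unbiased and of price $C$ on all problems satisfying (A). This remains true when the problems are restricted to convex least squares.*

So $H$ is the exact minimax price, and allowing more than two evaluations per sample does not lower it. Since $H>0$, no scheme imitates DDP perfectly for all optimizers.

The key idea of the lower bound is that, in high dimension, unbiasedness forces different steps to draw on the samples in orthogonal ways. A direction introduced $r$ steps ago can then be estimated with only $V_r$ samples per step on average. Optimizing how the iterates move along such directions gives (1).

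A biased scheme might instead arrange for its errors to cancel over time. The next result limits this too. For unbiased schemes, the modification it makes leaves (P) unchanged.

**Proposition 3.4 (Biased schemes).** *Replace the left side of (P) by $\mathbb E\|\sum_{t=0}^T\varepsilon_t\|^2$, and fix $q$. Suppose that for every horizon, dimension and optimizer, some scheme, possibly biased, satisfies this inequality on all problems satisfying (A). Then for every $r\ge0$,*

$$C\ge(r+2)^2\Big(\frac1{4V_r}-\frac1{3N}\Big).$$

## 4 Applications

Sec. 4.1 evaluates $H$ on common networks. Secs. 4.2 and 4.3 turn Theorem 3.2 into guarantees for specific optimizers.

### 4.1 Which networks can hide their latency

**Proposition 4.1 (Quadratic growth).** *For every cluster,*

$$\tfrac13\max_r\,(r+1)^2\rho_r\le H\le4\max_r\,(r+1)^2\rho_r.$$

*Given an infinite profile with $V_r\to\infty$, the prices of its finite truncations are bounded if and only if $\inf_rV_r/(r+1)^2>0$. If this condition fails, the constants in Proposition 3.4 are also unbounded.*

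In the last three rows of Table 2, each of $J$ workers processes $b$ samples per tick and each hop takes one tick. The optimizer sits on one node, the root in the case of the tree. On a two-dimensional torus, FOCO takes $\Theta(\sqrt J)$ steps per round trip at a price that does not grow with $J$.

**Table 2: The price of latency.**

| Cluster | Longest latency | $H$ |
|---|---|---|
| One-step overlap | $1$ | $1/n_0-1/N$ |
| Two sites ($n_k=0$ for $0<k<\tau$) | $\tau$ | $(1/n_0-1/N)\big/\big(4\sin^2\frac{\pi}{4\tau+2}\big)$ |
| Ring | $\Theta(J)$ | $\Theta(J/b)$ |
| Torus with equal sides, fixed dimension $D\ge2$ | $\Theta(J^{1/D})$ | $\Theta(1/b)$ |
| Complete binary tree | $\Theta(\log J)$ | $\Theta(1/b)$ |

### 4.2 FOCO with SGD

**Proposition 4.2 (SGD).** *Let $f$ be $L$-smooth and bounded below by $f^*$, and let $\sigma^2(\theta)\le\sigma^2$. Run $\theta_{t+1}=\theta_t-\eta\hat g_t$ with $0<\eta\le1/(L+\delta\sqrt H)$. Then*

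$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2(f(\theta_0)-f^*)}{\eta T}+\frac{L\eta\sigma^2}{N\,(1-\eta^2\delta^2H)}.$$

Setting $H=0$ gives the standard bound for synchronous SGD. On a torus or a tree, that bound is therefore recovered, constants included, as $bL^2/\delta^2\to\infty$, uniformly in the number of workers.

### 4.3 FOCO with AdamW and other optimizers

Consider bias-corrected AdamW,

$$\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta\,\frac{m_t}{\sqrt{v_t}+\epsilon_0},$$

with $\beta_1\ge0$, $\beta_1^2<\beta_2<1$, $\epsilon_0>0$ and $0\le\eta\lambda\le1$.

**Proposition 4.3 (AdamW).** *Let $f$ be $L$-smooth. Let $\theta_t$ and $\theta_t^{\rm DDP}$ be the AdamW iterates under FOCO and DDP, with the same initialization and batches. Put $\kappa=2/\big(\epsilon_0(1-\beta_2)\sqrt{1-\beta_1^2/\beta_2}\big)$ and $S=\kappa\eta T$. Then*

$$\max_{t\le T}\mathbb E\|\theta_t-\theta_t^{\rm DDP}\|^2\le S^2e^{S^2(L^2+\delta^2/N)}\;\delta^2H\;\frac1T\sum_{t=1}^T\mathbb E\|\Delta_t\|^2.$$

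For fixed $\eta T$, the two runs stay within $O(\delta\sqrt H)$ step lengths of each other in root mean square. The prefactor is a pessimistic Grönwall constant, but it does not involve the latencies.

Some analyses need a variance bound at every step. If $\|\Delta_t\|\le\gamma$ almost surely, Proposition 3.1 with $p_t^k=\theta_{t-k}$ gives an unbiased gradient with conditional variance at most

$$\frac{\sigma^2(\theta_t)}N+\delta^2\gamma^2\sum_k\mu_kk^2=\frac{\sigma^2(\theta_t)}N+\delta^2\gamma^2\sum_{r<\tau}(2r+1)\rho_r.$$

By Proposition 4.1, the last sum is at most $6H(1+\ln\tau)$. Any convergence theorem that uses only conditional unbiasedness and such a variance bound applies directly.

## Conclusion

Latency of any length can be hidden from any optimizer without bias, and the smallest worst-case price is the Hardy constant of the cluster. The model assumes a common data distribution, known latencies and enough bandwidth to keep the pipeline full, so it does not address bandwidth limits. The lower bound uses an optimizer that injects random directions. A particular optimizer may be easier to forecast, and Proposition 3.1 then quantifies the gain. We have not evaluated FOCO experimentally.

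## A Proofs of Secs. 3 and 4

### A.1 Proof of Proposition 3.1

We condition on $\mathcal F_t$ and drop the index $t$. The points $x^k$ are then fixed, and the samples of $B$ are i.i.d. If $n_k=0$, then $a_k=a_{k+1}$ and $x^k=x^{k+1}$, so omitting such indices does not affect the telescoping sums below.

**Mean.** Given $\{B\}$, the samples are in uniformly random order. Each $\nabla F(x,B^k)$ thus has conditional mean $\nabla F(x,B)$. The conditional mean of (FOCO) telescopes to $\nabla F(\theta,B)=g$. Consequently,

$$\mathbb E\|\varepsilon\|^2=\sigma^2(\theta)/N+\mathbb E\|\hat g-g\|^2.\tag{3}$$

**Variance.** Write $\zeta_k=\zeta(x^k,\xi)$. The parts $B^k$ are independent, so

$$\mathbb E\|\varepsilon\|^2=\sum_{k:\,n_k>0}\frac1{n_k}\mathbb E\|a_k\zeta_k-a_{k+1}\zeta_{k+1}\|^2.$$

Apply the identity

$$\|aX-a'Y\|^2=(a-a')\big(a\|X\|^2-a'\|Y\|^2\big)+aa'\|X-Y\|^2.$$

Since $a_k-a_{k+1}=n_k/N$, the first terms telescope to $\sigma^2(\theta)/N$. By (3) and (A),

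$$\mathbb E\|\hat g-g\|^2\le\delta^2\sum_{k<\tau:\,n_k>0}\frac{a_ka_{k+1}}{n_k}\|x^k-x^{k+1}\|^2.\tag{4}$$

**Evaluating the sum.** For $k\ge1$ we have $a_k=V_{k-1}\rho_{k-1}$ and $\mu_k=n_k/(V_{k-1}V_k)$. The coefficient in (4) is therefore $\rho_{k-1}\rho_k/\mu_k$ for $k\ge1$, and it is $\rho_0$ for $k=0$.

Let $D_k=\sum_{j\ge k}\mu_j\|p^j-x^k\|^2$, so that $D_\tau=0$. The points $p^j$ with $j>k$ have total weight $\rho_k$ and barycenter $x^{k+1}$. Also, $\mu_k(p^k-x^k)=\rho_k(x^k-x^{k+1})$. For $1\le k<\tau$ with $\mu_k>0$, this gives

$$D_k-D_{k+1}=\rho_k\|x^k-x^{k+1}\|^2+\mu_k\|p^k-x^k\|^2=\frac{\rho_{k-1}\rho_k}{\mu_k}\|x^k-x^{k+1}\|^2.$$

If $\mu_k=0$, then $D_k=D_{k+1}$. Hence the sum in (4) equals

$$\rho_0\|\theta-x^1\|^2+D_1=\sum_{j=1}^\tau\mu_j\|\theta-p^j\|^2.\qquad\square$$

### A.2 Proof of Theorem 3.2

By Proposition 3.1 and (3), it suffices to prove the following for every deterministic sequence of iterates:

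$$\sum_{t\le T}\sum_{k=1}^\tau\mu_k\|\theta_t-p_t^k\|^2\le H\sum_{t\le T}\|\Delta_t\|^2.\tag{5}$$

The eigenvector equation for $u$ reads

$$\sum_{r\ge i}\rho_rz_r=Hu_i\qquad\text{for all }i\ge0,\tag{6}$$

where both sides vanish for $i\ge\tau$.

**The recursion (2) is stable.** By (6), $u_i-u_{i+1}=\rho_iz_i/H>0$ for $i<\tau$. These differences sum to $1$. For $U(X)=\sum_ru_rX^r$, we have

$$(1-X)U(X)=1-\sum_{i<\tau}(u_i-u_{i+1})X^{i+1}.$$

On the closed unit disc, the right side vanishes only at $X=1$. Since $U(1)>0$, the polynomial $U$ has no zero in that disc.

Now set $\Delta_t=0$ for $t>T$, which changes neither side of (5). Then $w_t$ decays geometrically, and all sums below converge absolutely.

**Summing over time.** From $\Delta_t=\sum_ru_rw_{t-r}$ we get $\theta_t=\theta_0+\sum_rz_rw_{t-r}$. Hence $\theta_t-p_t^k=\sum_{r<k}z_rw_{t-r}$. Since $\sum_{k>r}\mu_k=\rho_r$,

$$\sum_k\mu_k\|\theta_t-p_t^k\|^2=\sum_{r,r'\ge0}\rho_{\max(r,r')}\,z_rz_{r'}\,\langle w_{t-r},w_{t-r'}\rangle.$$

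Let $c_m=\sum_{t\in\mathbb Z}\langle w_t,w_{t-m}\rangle$. Summing over all $t\in\mathbb Z$ gives

$$\sum_{t}\sum_k\mu_k\|\theta_t-p_t^k\|^2=\sum_{m\in\mathbb Z}c_m\sum_{r\ge0}z_r\,\rho_{r+|m|}\,z_{r+|m|}.$$

For $m\ge0$, expanding $z_r=\sum_{i\le r}u_i$ and using (6) yields

$$\sum_{r\ge0}z_r\rho_{r+m}z_{r+m}=\sum_{i\ge0}u_i\sum_{r\ge i+m}\rho_rz_r=H\sum_{i\ge0}u_iu_{i+m}.$$

Finally, $\sum_mc_m\sum_iu_iu_{i+|m|}=\sum_t\|\Delta_t\|^2$. The sum over all $t$ therefore equals the right side of (5). Dropping the nonnegative terms with $t>T$ proves (5). $\square$

### A.3 Proof of Theorem 3.3

We first record two facts about a random symmetric matrix $A$ on $\mathbb R^n$ with $A^2=I$, a fixed trace, and a law invariant under orthogonal conjugation.

**Fact 1.** For fixed unit vectors $x,y$,

$$\mathbb E\langle x,Ay\rangle^2\le\frac{(\operatorname{tr}A)^2+2n}{n(n+2)}+\frac1{n-1}.$$

To see this, write $Ay=\alpha y+y'$ with $y'\perp y$. The first term on the right is $\mathbb E\alpha^2$, by the fourth moments of the uniform law on the sphere. Given $\alpha$, the vector $y'$ is spherically symmetric in $y^\perp$ and has norm at most $1$. This gives the second term and makes the cross term vanish.

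**Fact 2.** Suppose $A$ is multiplied by finitely many adaptively chosen vectors. Let $W$ be the span of these vectors and their images. Then $W$ is $A$-invariant, and the answers determine $A|_W$. Given the answers, $A|_{W^\perp}$ has a fixed trace and a law invariant under orthogonal conjugation.

This follows by induction on the number of queries. We may take the next query $x$ in the current $W^\perp$. Since $A^2=I$, the span of $x$ and $Ax$ is invariant, and $A$ is known on it. Conditioning on $Ax$ preserves invariance under the orthogonal maps that fix $x$ and $Ax$.

**The instance.** By scaling, take $\delta=1$. Fix $h_0>0$ and $h_1,\dots,h_m\ge0$, with $h_r=0$ for all other $r$. Fix integers $T>m$ and $K>TN$. Suppose that for every large even $d$, the optimizer below admits an unbiased scheme of price $C$. All $o(1)$ terms refer to $d\to\infty$ with the other parameters fixed.

Let $P_1,\dots,P_K$ be independent uniformly random orthogonal projectors of rank $d/2$. Put $A_j=2P_j-I$ and $\bar A=\frac1K\sum_jA_j$. A sample is a uniform index $j\in\{1,\dots,K\}$, and

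$$F(\theta,j)=\|P_j\theta\|^2,\qquad\nabla F(\theta,j)=\theta+A_j\theta.$$

The noise $(A_j-\bar A)\theta$ is linear in $\theta$, and $\sigma^2(\theta)=\|\theta\|^2-\|\bar A\theta\|^2\le\|\theta\|^2$. So (A) holds for every realization. Function values are determined by gradients and carry no extra information. We even let each slot choose its index $j$, which includes both fresh draws and reuse.

The optimizer starts at $\theta_0=0$. To produce $\theta_t$, it draws a unit vector $e_t$ uniformly among those orthogonal to $e_1,\dots,e_{t-1}$, and sets

$$\theta_t=\sum_{0\le r<t}h_r\,e_{t-r}.$$

Averaging (P) over the projectors gives

$$\sum_{t\le T}\mathbb E\|\varepsilon_t\|^2\le T\Lambda,\qquad\Lambda=\frac1N\sum_rh_r^2+C\sum_r(h_r-h_{r-1})^2.\tag{7}$$

**Step 1: coordinates of the error.** Consider the $KT$ unit vectors $A_je_s$, for $j\le K$ and $1\le s\le T$. Those with the same $j$ are orthogonal. By Fact 1, the other inner products have second moment $O(1/d)$. Let $\mathcal E$ be the event that all inner products between distinct members of this family are at most $d^{-1/4}$ in absolute value. Then $\mathbb P(\mathcal E)=1-o(1)$.

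For $m<t\le T$ and $0\le r\le m$, define

$$c_{t,r}(j)=\mathbf 1_{\mathcal E}\,\langle\varepsilon_t,A_je_{t-r}\rangle.$$

On $\mathcal E$, the Gram matrix of the family has operator norm $1+o(1)$. By (7),

$$\sum_{t,r,j}\mathbb E\,c_{t,r}(j)^2\le(1+o(1))\,T\Lambda.\tag{8}$$

**Step 2: different steps are orthogonal.** Since $h_0>0$, the iterates $\theta_{\le t}$ determine $e_{\le t}$. Given $e_{\le t}$, the later directions are independent of the matrices and of $\hat g_{\le t}$. Unbiasedness therefore implies that $\varepsilon_t$ has mean zero given all the $A_j$, all the $e_s$ and $\hat g_{<t}$. Hence

$$\mathbb E\,c_{t,r}(j)=0,\qquad\mathbb E\,c_{t,r}(j)\,c_{t',r}(j)=0\quad\text{for }t\ne t'.\tag{9}$$

**Step 3: only fast slots see recent directions.** Let $I_r$ be the random set of indices used by slots of latency at most $r$ opened at ticks $1,\dots,T$. Then $|I_r|\le TV_r$. Put $G_t=\hat g_t-\theta_t=\varepsilon_t+\bar A\theta_t$. We claim that

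$$\mathbb E\big[\,|\langle G_t,A_je_{t-r}\rangle|\;\mathbf 1_{j\notin I_r}\big]=o(1).\tag{10}$$

Let $s=t-r\ge1$. Consider a modified run in which slots opened at tick $s$ or later receive answers computed with $A_j$ replaced by $0$. Let $G'$ be the value of $G_t$ in that run. A slot opened at $s$ or later and due by $t$ has latency at most $r$. On the event $j\notin I_r$, none of these slots uses $j$. By induction over the slots due by $t$, we have $G'=G_t$ on this event.

Let $W$ be the span of the queries to $A_j$ made by slots opened before $s$, together with their images under $A_j$. Let $\Pi$ be the projector onto $W$. We have $\dim W\le Q:=2qN(T+\tau)$. The space $W$ is determined by the matrices, the seed and $e_{<s}$. Given these, $e_s$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Thus

$$\mathbb E\|\Pi e_s\|^2\le Q/(d-T).$$

Now condition on the seed, all the directions, the other matrices, and the answers from $A_j$ in slots opened before $s$. This determines $G'$ and $W$. Since $W$ is $A_j$-invariant,

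$$\langle G',A_je_s\rangle=\langle G',A_j\Pi e_s\rangle+\langle(I-\Pi)G',A_j(I-\Pi)e_s\rangle.$$

The first term is at most $\|G'\|\,\|\Pi e_s\|$ in absolute value. The trace of $A_j|_{W^\perp}$ is at most $Q$ in absolute value. By Facts 1 and 2, the second term therefore has conditional second moment $O(\|G'\|^2/d)$. For every fixed $R$, it follows that

$$\mathbb E\big[|\langle G',A_je_s\rangle|\,\mathbf 1_{\|G'\|\le R}\big]=o(1).$$

The event $\|G_t\|>R$ contributes at most $\mathbb E\|G_t\|^2/R$ to (10). By (7), $\mathbb E\|G_t\|^2$ is bounded uniformly in $d$. Letting $d\to\infty$ and then $R\to\infty$ proves (10).

**Step 4: counting samples.** On $\mathcal E$, we have $\langle\bar A\theta_t,A_je_{t-r}\rangle=h_r/K+o(1)$ uniformly. Using $\varepsilon_t=G_t-\bar A\theta_t$, (9) and (10),

$$\mathbb E\sum_{j\in I_r}c_{t,r}(j)=-\mathbb E\sum_{j\notin I_r}c_{t,r}(j)\ge\Big(1-\frac{TN}K\Big)h_r-o(1).$$

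Sum over the $T-m$ values of $t$. Cauchy–Schwarz and the orthogonality in (9) give

$$(T-m)^2\Big(1-\frac{TN}K\Big)^2h_r^2-o(1)\le\mathbb E|I_r|\cdot\mathbb E\sum_j\Big(\sum_tc_{t,r}(j)\Big)^2\le TV_r\sum_{t,j}\mathbb E\,c_{t,r}(j)^2.$$

Divide by $T^2V_r$, sum over $r$, apply (8) and let $d\to\infty$. We obtain

$$\Big(1-\frac mT\Big)^2\Big(1-\frac{TN}K\Big)^2\sum_r\frac{h_r^2}{V_r}\le\Lambda.\tag{11}$$

**Step 5: choosing the motion.** Take $h_r=z_r$ for $r<\tau$, and let $h$ then decrease linearly to zero over $\ell$ steps. This gives

$$\sum_r\rho_rh_r^2=H\|u\|^2,\qquad\sum_r(h_r-h_{r-1})^2=\|u\|^2+z_{\tau-1}^2/\ell.$$

Since $C<H$, a large enough $\ell$ makes

$$\sum_r\frac{h_r^2}{V_r}-\Lambda=(H-C)\|u\|^2-Cz_{\tau-1}^2/\ell$$

positive. Choosing $T$ large, and then $K$ large, contradicts (11). So for these parameters and some $d$, no such scheme exists. $\square$

### A.4 Proof of Proposition 3.4

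Take $\delta=1$ and $T=r+1$. Let $M_0,M_1,\dots$ be independent symmetric $d\times d$ matrices. Their entries on and above the diagonal are independent centered Gaussians, with variance $2/(d+1)$ on the diagonal and $1/(d+1)$ off it. Then $\mathbb E\|M_i\theta\|^2=\|\theta\|^2$.

Fix $\nu>0$, and let the $i$-th fresh sample have loss $\frac12\theta^\top(\nu M_0+M_i)\theta$. Given $M_0$, we have $\nabla f(\theta)=\nu M_0\theta$ and $\sigma^2(\theta)=\|\theta\|^2$, and (A) holds.

The optimizer draws a uniform unit vector $e$ at tick $0$ and outputs $\theta_t=te$. The right side of (P) is then at most $T(T+1)^2/(3N)+CT$, while

$$\sum_{t=0}^T\varepsilon_t=\sum_{t=0}^T\hat g_t-\frac{T(T+1)}2\,\nu M_0e.$$

We give the scheme extra information. For each query $x$ of a slot opened at a tick $s\le0$, reveal $M_ix$ for all $i\ge0$. These queries span a space $W$ that is independent of $e$ and has dimension bounded independently of $d$. By Gaussian conditioning, the compressions of the $M_i$ to $W^\perp$ remain independent, with the same entry variances.

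At most $TV_r$ slots are opened after tick $0$ and are due by $T$. For each of them, reveal the whole matrix $\nu M_0+M_i$ of its sample. The compression of $\nu M_0$ then has a Gaussian posterior, whose covariance is at least $(\nu^{-2}+TV_r)^{-1}$ times that of a compressed $M_i$.

The projection of $e$ onto $W^\perp$ has expected squared norm $1-o(1)$. Every estimator of $\nu M_0e$ therefore has mean squared error at least $(1-o(1))/(\nu^{-2}+TV_r)$. Letting $d\to\infty$ and then $\nu\to\infty$ gives

$$\frac{T(T+1)^2}{4V_r}\le\frac{T(T+1)^2}{3N}+CT.$$

Dividing by $T$ proves the claim. $\square$

### A.5 Proofs of Sec. 4

**Proposition 4.1.** Hardy's inequality [19, Theorem 326] states that

$$\sum_{r\ge0}\Big(\frac{u_0+\dots+u_r}{r+1}\Big)^2\le4\sum_{r\ge0}u_r^2,$$

which gives the upper bound. For the lower bound, test (1) on the indicator of $\{0,\dots,r\}$. Since $\rho$ is nonincreasing,

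$$H\ge\frac{\rho_r}{r+1}\sum_{i=1}^{r+1}i^2\ge\frac{(r+1)^2\rho_r}3.$$

If $V_r\ge c(r+1)^2$ for all $r$, then every truncation has $H\le4/c$. Otherwise, choose $r$ with $(r+1)^2/V_r$ arbitrarily large, and truncate late enough that $N\ge2V_r$. The lower bound above and that of Proposition 3.4 are then both at least $(r+1)^2/(12V_r)$. $\square$

**Table 2.** For two sites, reversing the indices turns the matrix of (1) into $\rho_0\,[\min(i,j)]_{1\le i,j\le\tau}$. The inverse of $[\min(i,j)]$ is the second-difference matrix with one fixed and one free end. Its smallest eigenvalue is $4\sin^2\frac\pi{4\tau+2}$.

In a graph, a worker at distance $\ell$ has latency $2\ell$. For $r\le\tau$, this gives $V_r=\Theta(b(r+1)^D)$ on a torus, with $D=1$ for the ring, and $V_r=\Theta(b\,2^{r/2})$ on the tree. Proposition 4.1 gives the upper bounds. It gives the lower bounds with $r=0$ for the torus and the tree, and with $V_r\approx N/2$ for the ring. $\square$

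**Proposition 4.2.** Let $G=\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2$ and $Z=\sum_{t=1}^T\mathbb E\|\Delta_t\|^2$. Both are finite by induction on $t$. Theorem 3.2 gives

$$Z\le\eta^2\big(G+T\sigma^2/N+\delta^2HZ\big).$$

Put $L'=L/(1-\eta^2\delta^2H)$. The step-size condition implies $\eta L+\eta^2\delta^2H\le1$, so $\eta L'\le1$. By the descent lemma and unbiasedness,

$$\eta G\le f(\theta_0)-f^*+\frac L2Z\le f(\theta_0)-f^*+\frac{L'\eta^2}2\Big(G+\frac{T\sigma^2}N\Big).$$

Rearranging proves the claim. $\square$

**Proposition 4.3.** Consider one coordinate of a gradient history $y=(y_s)$. The bias-corrected moments are $m_t=\sum_{s\le t}\alpha_{t,s}y_s$ and $v_t=\sum_{s\le t}\omega_{t,s}y_s^2$, where

$$0\le\alpha_{t,s}\le\beta_1^{t-s},\qquad(1-\beta_2)\beta_2^{t-s}\le\omega_{t,s}\le\beta_2^{t-s}.$$

Thus $|y|_t:=\sqrt{v_t}$ is a norm on $(y_0,\dots,y_t)$. By Cauchy–Schwarz, $|m_t|\le c|y|_t$ with $c^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$. For two histories $y,y'$, the updates $U_t=m_t/(\sqrt{v_t}+\epsilon_0)$ satisfy

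$$|U_t-U_t'|\le\frac{|m_t-m_t'|}{\epsilon_0}+\frac{|m_t'|}{|y'|_t+\epsilon_0}\cdot\frac{\big||y|_t-|y'|_t\big|}{\epsilon_0}\le\frac{2c}{\epsilon_0}\,|y-y'|_t.$$

Summing over coordinates and time gives $\sum_{s<t}\|U_s-U_s'\|^2\le\kappa^2\sum_{s<t}\|y_s-y_s'\|^2$.

Let $g_s'=\nabla F(\theta_s^{\rm DDP},B_s)$ and $E_t=\mathbb E\|\theta_t-\theta_t^{\rm DDP}\|^2$. Unrolling the update and applying Cauchy–Schwarz gives

$$E_t\le\eta^2T\kappa^2\sum_{s<t}\mathbb E\|\hat g_s-g_s'\|^2.$$

The difference $g_s-g_s'$ is determined by $\mathcal F_s$ and $\{B_s\}$, so it is orthogonal to $\hat g_s-g_s$ by Proposition 3.1. By smoothness and (A), its second moment is at most $(L^2+\delta^2/N)E_s$. Theorem 3.2 now yields

$$E_t\le\frac{S^2}T\Big(\delta^2H\sum_{s=1}^T\mathbb E\|\Delta_s\|^2+\Big(L^2+\frac{\delta^2}N\Big)\sum_{s<t}E_s\Big).$$

The discrete Grönwall lemma completes the proof. $\square$

## B Implementation Details

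### B.1 Algorithm Pseudo-Code

Substituting (2) into the definition of $x_t^k$ gives

$$x_t^k=p_t^k-\frac{y_t^k}{\rho_{k-1}},\qquad y_t^k=\sum_{r\ge k}\rho_rz_rw_{t-r}.$$

Step $t$ can therefore be carried by a packet $(p,y,g)$ that moves from the slowest workers to the optimizer, while the vectors $w_t$ are broadcast in the other direction.

**Algorithm 1: The packet for step $t$**, with $p_{-1}^\tau=\theta_0$.

1. At tick $t-\tau$, compute $p_t^\tau=p_{t-1}^\tau+z_\tau w_{t-\tau}$. Set $p\leftarrow p_t^\tau$, $y\leftarrow0$ and $g\leftarrow a_\tau\nabla F(p,B_t^\tau)$.
2. For $k=\tau-1,\dots,1$, at tick $t-k$:
   - Set $x'\leftarrow p-y/\rho_k$.
   - Set $p\leftarrow p+z_kw_{t-k}$ and $y\leftarrow y+\rho_kz_kw_{t-k}$, then $x\leftarrow p-y/\rho_{k-1}$.
   - If $n_k>0$, add $a_k\nabla F(x,B_t^k)-a_{k+1}\nabla F(x',B_t^k)$ to $g$.
3. At tick $t$, broadcast $w_t=\theta_t-p$. Give the optimizer $\hat g_t=g+\nabla F(\theta_t,B_t^0)-a_1\nabla F(p-y/\rho_0,B_t^0)$.

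### B.2 Memory and computation

Each of the $\tau+1$ stages holds a constant number of model-sized vectors. Apart from gradient evaluations, the packet operations are coordinatewise and can be sharded. The optimizer is called once per step, and its state is never copied.

FOCO uses $N+V_{\tau-1}<2N$ gradient evaluations per step. To reduce this, choose $\alpha\in(0,1]$ such that $\alpha n_k$ is an integer for each $k<\tau$. Keep $\alpha n_k$ slots at each latency $k<\tau$, and treat the others as having latency $\tau$ by holding back their answers. The cost becomes at most $(1+\alpha)N$ evaluations, and Proposition 4.1 bounds the price by

$$\frac4\alpha\max_{r<\tau}\frac{(r+1)^2}{V_r}.$$

On the tori and trees of Table 2 this is $O(1/(\alpha b))$, still independent of the number of workers.
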